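# On the Human Data Needed to Choose a Rewriter

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated paraphrasing drives machine text to the equilibrium of the paraphraser, so imitating a human writer means finding a paraphraser with the right equilibrium. Ponde, Das, More and Gupta choose one from a finite list, using a number of human samples proportional to the number $N$ of admissible texts. We determine how far this number can be reduced. Our learner has $m$ human samples and may look up the candidates' exact transition probabilities at $q$ texts. For rapidly mixing one-sentence rewriters on binary texts, the boundary of feasibility is
$$q(m+q)\approx N,$$
up to factors polylogarithmic in $N$. The linear dependence on $N$ is therefore essentially optimal for learners that make polynomially many queries in the text length. As $q$ grows, the data requirement falls like $N/q$. Near $q=\sqrt N$ it drops from about $\sqrt N$ to a constant. The lower bound needs only two candidates, and it also applies to procedures that generate text without choosing a candidate. If the correct rewriter is reversible, polynomially many samples and queries suffice.

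## 1 Introduction

The total variation distance between human and machine text limits the accuracy of any detector (Sadasivan et al., 2023). Ponde et al. (2026) study how an adversary can shrink this distance by rewriting one sentence at a time. In their most general setting, the adversary holds a finite list of rapidly mixing rewriters, one of which preserves the human distribution. It picks the rewriter that moves the empirical human distribution least. The guarantee uses on the order of $N$ human samples, and $N$ is exponential in the number of sentences.

Is that much data necessary? An adversary that reads every transition probability can compute each stationary distribution, after which a few samples identify the right one. But this replaces exponentially many samples by exponentially many calls to the rewriters. Can both costs be small? If not, at what rate can one be exchanged for the other?

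We count the two resources separately. A query returns the full distribution of a candidate's next edit at any chosen text. All other computation is free. We obtain the following results.

- We construct two rewriters on $\{0,1\}^n$ that mix in $O(n^3)$ steps and have almost disjoint stationary distributions. No learner can tell which one produced the samples when $q(m+q)\le N/n^{14}$. Nor can any procedure with this budget generate text close to the human distribution (Theorem 1).
- We give learners that attain this tradeoff throughout its range, up to polynomial factors in $n$ (Theorem 2, Corollary 1).
- We show that the exponential cost disappears when the human-preserving rewriter satisfies detailed balance (Theorem 3).

## 2 Related Work

**Learning a Kernel from Its Equilibrium.** The problem comes from Section 7 of Ponde et al. (2026). Their rule reads one row per sample and candidate, so their guarantee has both $m$ and $q$ of order $N$. Dettmer and Berg (2018) fit non-reversible dynamics by a similar rule based on relative entropy. We know of no earlier lower bound for this problem that accounts for both stationary samples and transition queries.

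**Hypothesis Selection.** Yatracos (1985) and Devroye and Lugosi (2001) select among $F$ known distributions with $O(\epsilon^{-2}\log F)$ samples. Huang and Meyn (2012) and Gerber and Polyanskiy (2024) establish tradeoffs between real and simulated data when the hypotheses can only be sampled. Their lower bounds do not carry over to exact transition queries. With constantly many real samples, their model requires order $N$ simulations, whereas about $\sqrt N$ queries suffice in ours.

**Local Estimation of Stationary Probabilities.** Andersen et al. (2008) introduce backward propagation from a target state. Banerjee and Lofgren (2015) combine it with forward simulation for general chains. Wang et al. (2024) prove that estimating one PageRank value in a bounded-degree graph takes $N^{1/2\pm o(1)}$ queries. That lower bound has no free stationary samples, and the adjacency structure is unknown to the algorithm. Ours holds on the known hypercube and withstands almost $N$ samples. Bressan et al. (2018) estimate stationary probabilities of reversible chains by multiplying detailed-balance ratios along walks.

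**Techniques We Borrow.** Lemma 1 adapts bidirectional estimation, and Lemma 2 uses the generator form of Stein's identity (Barbour, 1988). Theorem 3 starts from the ratios of Bressan et al. The lower bound uses routing through random midpoints (Valiant, 1982) and a switching argument (McKay and Wormald, 1990). It also uses hidden parities that reveal nothing until a cycle is closed (Goldreich and Ron, 2002), and heavy elements that mask collisions among light ones (Batu et al., 2013).

## 3 Setup

### 3.1 Rewriters

The admissible texts form a product $\mathcal A=S_1\times\cdots\times S_n$, where $S_i$ contains at least two phrasings of sentence $i$. Put
$$N=|\mathcal A|,\qquad \Delta=1+\sum_i(|S_i|-1).$$
Thus $\Delta$ texts lie within one edit of a given text, and $\log_2N\le\Delta$.

A *rewriter* is a Markov kernel $T$ on $\mathcal A$ that changes at most one sentence per step. It is *$\ell$-contracting* if
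$$\mathrm{TV}(PT^\ell,QT^\ell)\le\tfrac12\,\mathrm{TV}(P,Q)$$
for all distributions $P,Q$. This is the contraction condition of Ponde et al. with $\rho=1/2$. We use two standard consequences.

**Proposition 1 (Mixing and residuals).** *An $\ell$-contracting kernel has a unique stationary distribution $\pi$. For every $P$,*
$$\mathrm{TV}(PT^k,\pi)\le2^{-\lfloor k/\ell\rfloor},\qquad \mathrm{TV}(P,\pi)\le2\ell\,\mathrm{TV}(PT,P).$$

Appendix A contains the short proof.

### 3.2 Samples and queries

An *instance* consists of $F\ge2$ rewriters $T_i$, all $\ell$-contracting, and a human distribution $P_H$. Write $\pi_i$ for the stationary distribution of $T_i$. We assume that $P_H=\pi_\star$ for some unknown index $\star$.

An *$(m,q)$-learner* knows $\mathcal A$, $F$ and $\ell$. It receives $m$ independent samples from $P_H$ and makes at most $q$ adaptive queries. The query $(i,y)$ returns the row $T_i(y,\cdot)$. The learner may be randomized.

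The learner *selects to accuracy $\epsilon$* if, on every instance, it returns with probability at least $2/3$ an index $i$ satisfying $\mathrm{TV}(\pi_i,P_H)\le\epsilon$. Applying $T_i$ for $\ell\lceil\log_2(1/\epsilon)\rceil$ steps then brings any machine distribution within $2\epsilon$ of $P_H$.

## 4 A Lower Bound for Learning a Rewriter

### 4.1 Selection and generation

**Theorem 1 (Sample–query lower bound).** *There is an absolute constant $C$ such that the following holds for all large $n$. Let $N=2^n$, and let $m,q\ge1$ be integers with*
$$q(m+q)\le N/n^{14}.$$
*There is a random pair $T_0,T_1$ of $18n^3$-contracting rewriters on $\{0,1\}^n$, always satisfying $\mathrm{TV}(\pi_0,\pi_1)\ge1-C/n$, with the following properties. Let $P_H=\pi_j$ for an independent fair bit $j$.*

*(a) Every $(m,q)$-learner identifies $j$ with probability at most $1/2+C/n$.*

*(b) Suppose an $(m,q)$-learner outputs a text. Let $Q$ be the law of that text given the instance and the human sample. Then*
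$$\mathbb E\,\mathrm{TV}(Q,P_H)\ge1/2-C/n.$$

Appendix B gives the construction and the proof. It also shows that both rewriters can be made to assign positive probability to every one-sentence edit.

Part (a) rules out selection to any fixed accuracy $\epsilon<1$. Part (b) shows that combining the candidates or designing a new kernel does not remove the obstacle. We condition on the human sample, as Ponde et al. do, because otherwise repeating one sample would count as perfect imitation. The constant $1/2$ is best possible, since it is approached by running a randomly chosen candidate to equilibrium.

### 4.2 What makes the instance hard?

We outline the three difficulties that the construction has to overcome.

First, a learner can explore a local chain backward as well as forward. Our rewriters repeatedly descend a binary tree whose vertices have random names. To cross an edge at depth $d$, they write a secret string of about $n-d$ bits, change the name, and erase the string. Following the edge forward is cheap, but finding it from below costs about $N/2^d$ queries. A budget of $q$ therefore traces a leaf back only to a level of width about $N/q$. The roughly $m+q$ vertices known from above are too few to meet it there.

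Second, stationary samples display every intermediate step of this computation. We therefore let the two candidates agree on the entire descent. They differ in one final step, where they apply different masks to a single bit. That bit looks uniform unless the leaf has been connected to the root.

Third, when $m$ is well above $\sqrt N$, two samples can fall on the same leaf, one before the final step and one after it. A single query there would decide the problem. We add heavy leaves at which the candidates agree. These create many more such pairs, and the learner cannot tell which pairs are worth a query.

## 5 Matching the Lower Bound

### 5.1 Estimating human probabilities locally

The empirical distribution uses a sample only as evidence about that one text. Queries allow it to serve as evidence about the texts into which it might be rewritten. Set $t=\ell\lceil\log_2N\rceil$.

**Lemma 1 (Local density estimate).** *Let $T$ be an $\ell$-contracting rewriter with stationary distribution $\pi$, and let $1\le K\le N$ be an integer. There are functions $f_x:\mathcal A\to[0,\infty)$, each computable with $tK\Delta$ queries, with the following property. If $Z_1,\dots,Z_M$ are independent samples from $\pi$ and $g(x)=M^{-1}\sum_kf_x(Z_k)$, then*
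$$\mathbb E\|g-\pi\|_1\le\sqrt{\frac{tN/K+2}{M}}.$$

See Appendix C.1 for the proof. The empirical distribution has error of order $\sqrt{N/M}$, so the queries reduce the effective number of texts from $N$ to about $tN/K$.

### 5.2 From one good estimate to a good rewriter

Applying Lemma 1 to the human sample gives one estimate for each candidate. Only the estimate built from $T_\star$ has a guarantee, and we do not know which one it is. This turns out to be enough.

**Lemma 2 (Selection from one good estimate).** *Let $0<\epsilon<1$. Suppose each value of the functions $g_1,\dots,g_F:\mathcal A\to[0,\infty)$ can be computed with $B\ge1$ queries, and*
$$\|cg_\star-P_H\|_1\le\epsilon/(8\ell)$$
*for some $c>0$. Then $m_0=O(\ell^2\epsilon^{-2}\log F)$ fresh human samples and $O(m_0F\Delta^2B)$ queries yield, with probability at least $9/10$, an index $i$ with $\mathrm{TV}(\pi_i,P_H)\le\epsilon$.*

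In the proof (Appendix C.2), each estimate proposes a set whose probability a given candidate would increase. The good estimate exposes every poor candidate. No proposal can count against $T_\star$, because $T_\star$ preserves the probability of every set.

### 5.3 Sample complexity

**Theorem 2 (Sample–query upper bounds).** *For $0<\epsilon<1$, selection to accuracy $\epsilon$ is possible with either of the following budgets.*

*(a) For any integer $1\le K\le N$,*
$$m=O\!\left(\frac{\ell^2}{\epsilon^2}\Big(\frac{tN}{K}+\log F\Big)\right),\qquad q=O\!\left(\frac{\ell^2}{\epsilon^2}\,t\Delta^3K\,F\log F\right).$$

*(b) $m=O(\epsilon^{-2}\log F)$ and $q=\sqrt N\cdot\mathrm{poly}(\Delta,\ell,F,1/\epsilon)$.*

Both parts are proved in Appendix C.3. Part (b) applies Lemma 1 to simulated samples and then uses classical hypothesis selection.

**Corollary 1 (The optimal tradeoff).** *Take $\mathcal A=\{0,1\}^n$, $F=2$ and $\ell=18n^3$, and fix $\epsilon\in(0,1)$. Let $m^*(q)$ be the least number of human samples with which $q$ queries suffice to select to accuracy $\epsilon$. There is a constant $c$ such that, for all large $n$,*
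$$\frac{N}{n^cq}\le m^*(q)\le\frac{n^cN}{q}\qquad\text{if } n^c\le q\le\frac{\sqrt N}{n^c},$$
$$m^*(q)=O(1)\qquad\text{if } q\ge n^c\sqrt N.$$
*The lower bound also holds for $1\le q<n^c$.*

Indeed, if $q^2\le N/(2n^{14})$, Theorem 1 excludes every $m\le N/(2n^{14}q)$. The upper bounds follow from Theorem 2, taking $K$ as large as the budget permits in part (a).

With polynomially many queries, the sample bound of Ponde et al. can thus be improved by at most a power of $\log N$. If samples and queries have equal cost, the optimal total is $\sqrt N$ up to such a factor.

## 6 Learning Under Detailed Balance

The hard rewriters move around a directed cycle and erase information as they go. The next result shows that some irreversibility is necessary for any such example.

**Theorem 3 (Reversible rewriters).** *Suppose $P_H(y)T_\star(y,z)=P_H(z)T_\star(z,y)$ for all $y,z$. For $0<\epsilon<1$, selection to accuracy $\epsilon$ is possible on such instances with*
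$$m=O(\ell^2\epsilon^{-2}\log F),\qquad q=\mathrm{poly}(\Delta,\ell,F,1/\epsilon).$$

Appendix C.4 contains the proof. The other candidates may be irreversible, and $T_\star$ may forbid some edits. The theorem covers the Gibbs rewriters with symmetric acceptance rules studied by Ponde et al. It needs neither a shared parameter nor access to the scoring model.

## 7 Discussion and Limitations

The factor $N$ in direct kernel learning is a joint cost of data and access to the rewriters. Below about $\sqrt N$ queries, the product of the two resources must be about $N$. Above that point, the learner can simulate its own reference samples and needs human text only for the final comparison. Rapid mixing does not remove this cost, but rapid mixing together with detailed balance does.

We have not optimized the powers of $n$, $\ell$ or $1/\epsilon$. The upper bounds use one-sentence moves and assume that some candidate preserves $P_H$ exactly. The lower bound is a worst-case statement and makes no claim about any particular language model.

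## AI Use Statement

This paper, including its proofs, was written by an AI model.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

A finite chain has a stationary distribution $\pi$. Iterating the contraction against $\pi$ gives uniqueness and the first bound. Markov kernels do not increase total variation, so $\mathrm{TV}(P,PT^\ell)\le\ell\,\mathrm{TV}(P,PT)$. Hence
$$\mathrm{TV}(P,\pi)\le\ell\,\mathrm{TV}(P,PT)+\tfrac12\mathrm{TV}(P,\pi),$$
which gives the second bound. ∎

## B Technical Results for the Lower Bound

Let $L$, $2^{d_0}$ and $2^{d_1}$ be the least powers of two that are at least $3n^2$, $n(m+q)$ and $4n2^{d_0}$, respectively. Set
$$D=n-\lceil6\log_2n\rceil,\qquad w=n-2-2\log_2L,\qquad \tau=nL,\qquad G=2^{D-d_0}.$$
For large $n$, these definitions and the hypothesis of Theorem 1 give
$$\begin{gathered}2^D\ge\frac{N}{2n^6},\qquad 2^w\ge\frac{N}{144n^4},\qquad 2^{w-D}\ge8D+12,\\ 2^{d_1}\le16n^2(m+q)<2^D,\qquad G\ge qn^7/4.\end{gathered}\tag{B.1}$$
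We allow each query to return the rows of both candidates. All implied constants are absolute.

### B.1 Random routings

Fix a level $1\le d\le D$, and write $U=2^d$ and $R=2^{w-d}$. A *route* is a tuple $(e,p,v,s)$. Its *start* $e$, *midpoint* $p$ and *end* $v$ lie in $\{0,1\}^d$, and its *salt* $s$ lies in $\{0,1\}^{w-d}$.

Begin with $x_0=e$. Overwrite the coordinates from left to right with those of $p$, and then do the same with those of $v$. This produces $x_0,\dots,x_{2d}$, with $x_d=p$ and $x_{2d}=v$. The *cells* of the route are the triples $(k,x_k,s)$. A cell is *early* if $k\le d$ and *late* otherwise. Early cells do not depend on $v$, and late cells do not depend on $e$.

A *routing* is a set of $U$ routes with distinct starts, distinct ends and no shared cells.

**Lemma 3 (Few conflicts).** *Fix $e$, $v$, and a family of routes with distinct starts and distinct ends. For uniform $(p,s)$, the route $(e,p,v,s)$ shares a cell with the family with probability at most $(2d+1)/R$.*

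*Proof.* A conflict at time $k\le d$ requires a start that agrees with $e$ in its last $d-k$ coordinates. There are at most $2^k$ such routes, and each conflicts at that time with probability $2^{-k}/R$. A conflict at time $d+k$ requires an end that agrees with $v$ in its first $k$ coordinates. There are at most $2^{d-k}$ such routes, and each conflicts at that time with probability $2^{-(d-k)}/R$. Sum over the times. ∎

By (B.1), a routing can therefore be built greedily, so routings exist.

Suppose some cells have been declared *empty*. The *pressure* on a start $e$ is the expected number of empty early cells on a route from $e$ with uniform $(p,s)$. The pressure on an end is defined in the same way using late cells. The count in Lemma 3 shows that each empty cell contributes exactly $1/R$ to the sum of all pressures.

**Lemma 4 (No route is too likely).** *Fix at most $U/4$ disclosed routes and a set of empty cells. Suppose that every start and end not used by a disclosed route has pressure at most $1/8+1/R$. Let $\Omega$ be the set of routings that contain the disclosed routes and avoid the empty cells, and assume it is nonempty. Then any undisclosed route belongs to a uniform element of $\Omega$ with probability at most $8/(U^2R)$.*

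*Proof.* Let $\gamma$ be an undisclosed route from $e$ to $v$, and let $\Omega_\gamma$ consist of the members of $\Omega$ that contain it. In such a routing, choose another undisclosed route $\gamma'$, from $e'$ to $v'$. There are at least $U/2$ choices. Delete $\gamma$ and $\gamma'$. Insert a route from $e$ to $v'$, and then one from $e'$ to $v$.

At each insertion, Lemma 3 and (B.1) bound the fraction of pairs $(p,s)$ that meet an empty cell or an existing route by
$$2\Big(\frac18+\frac1R\Big)+\frac{2d+1}{R}\le\frac12.$$
Thus each member of $\Omega_\gamma$ admits at least $(U/2)(UR/2)^2$ modifications that lie in $\Omega$.

Given $\gamma$ and the result, the inserted routes are the one starting at $e$ and the one ending at $v$. They determine $v'$ and $e'$. Only the midpoint and salt of $\gamma'$ remain unknown, so each result arises at most $UR$ times. Therefore $|\Omega_\gamma|\,U^3R^2/8\le|\Omega|\,UR$. ∎

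### B.2 The two rewriters

**Names.** Choose independent uniform routings $\mathcal R_1,\dots,\mathcal R_D$. In the complete binary tree of depth $D$, the *address* of a vertex is its sequence of branches from the root. The root has the empty name. If a vertex at depth $d-1$ has name $u$, its child on branch $a$ is named by the end of the route in $\mathcal R_d$ that starts at $(u,a)$.

At each depth, this gives a bijection between addresses and names. We identify a vertex with its depth and name, and a tree edge with its route.

**Weights.** A *block* is a subtree rooted at depth $d_0$. It has $G$ leaves. In each block, choose $n$ independent uniform leaf addresses, called its *atoms*. Define a distribution $\mu$ on leaf addresses as follows.

1. Choose a block uniformly.
2. Independently choose a *class* $c\in\{0,\dots,n\}$. Class $0$ has probability $1-1/n$, and every other class has probability $n^{-2}$.
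3. If $c=0$, take a uniform leaf of the block. Otherwise take its $c$-th atom.

A leaf is *heavy* if it is an atom and *light* otherwise. Let $\lambda(x)=1$ if the leaf named $x$ is light, and $\lambda(x)=0$ if it is heavy. The heavy leaves have total mass at most $1/n+n/G=O(1/n)$.

**Bits.** Give the root the color $h=0$. Independently of the preceding choices, assign a fair color $h(v)$ to every other pair of depth and name, and a fair mask $r(x)$ to every leaf name. All these bits are independent.

**The program.** A text consists of $2\log_2L$ control bits and data $(z,b,b')\in\{0,1\}^w\times\{0,1\}^2$. Both rewriters run a cyclic program in which each instruction writes one specified data bit. For $d=1,\dots,D$, split $z=(x,s)$ with $x\in\{0,1\}^d$, and perform the following instructions.

1. *Branch.* Interpret the first $d-1$ bits of $x$ as a vertex name. Draw the next branch from $\mu$, conditioned on passing through that vertex, and write it in the last bit of $x$.
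2. *Load.* Take the route of $\mathcal R_d$ that starts at $x$, with parent $u$ and child $v$. Replace $b$ by $b\oplus h(u)\oplus h(v)$. Write the route's salt into $s$, one bit at a time.
3. *Travel.* For $k=0,\dots,2d-1$, check whether $(k,x,s)$ lies on a route of $\mathcal R_d$. If so, write the bit that leads to its next cell. If not, rewrite the bit's current value.
4. *Erase.* Set the bits of $s$ to zero.

After level $D$, copy $b$ into $b'$. Finally, *reset* every data bit to zero. This takes $D(2w+2)+w+3\le L$ instructions. Pad the reset with redundant writes of zero to make the length exactly $L$.

**One-bit moves.** Let $\Gamma_0=0,\Gamma_1,\dots,\Gamma_{L-1}$ be a cyclic Gray code, with indices taken modulo $L$. The control $(\Gamma_\nu,\Gamma_\nu)$ means *ready for instruction $\nu$*.

In a ready state, the chain determines the value to be written. It moves to control $(\Gamma_{\nu+1},\Gamma_\nu)$ if that value is $0$, and to $(\Gamma_\nu,\Gamma_{\nu+1})$ if it is $1$. In either of these controls, it flips the target bit if that bit has the wrong value, and otherwise moves to $(\Gamma_{\nu+1},\Gamma_{\nu+1})$. These $3L$ controls are distinct. In any other control, the chain clears the first nonzero control bit.

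Each instruction takes at most three steps. Only the rows at ready states depend on the random construction.

**The gate.** We modify the ready states of the first reset instruction, which we call *gate states*. Let $x$ be the first $D$ bits of $z$.

- If $b=b'$, then $T_i$ replaces $(b,b')$ by $(a,1-a)$, where $a=b\oplus r(x)\oplus i\lambda(x)$. This flips exactly one bit.
- If $b\ne b'$, the state is *resting*. The chain stays there with probability $1-1/\tau$, and otherwise takes the first step of the reset.

The first case is the only place where $T_0$ and $T_1$ differ.

### B.3 Mixing and stationary samples

**Lemma 5 (Contraction and separation).** *Both rewriters are $18n^3$-contracting, and $\mathrm{TV}(\pi_0,\pi_1)=1-O(1/n)$.*

*Proof.* From any state, the chain reaches a resting state within $4L$ steps. Run two copies of $T_i$ from arbitrary states. Except with probability $8L/\tau$, both are still in their first resting states at time $4L$. Release them simultaneously. The wait exceeds $2\tau$ with probability at most $e^{-2}$.

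Both copies then reset their data. Give them the same branch choices, so that they reach the same resting state within $4L$ steps. The first is still there when the second arrives, except with probability $4L/\tau$. They therefore meet by time $3\tau\le18n^3$, except with probability $e^{-2}+12/n<1/2$. This bounds the distance between any two rows of $T_i^{3\tau}$ and proves contraction.

Now consider a tour from the all-zero state back to itself. The branch choices select a leaf with law $\mu$. After each level, $z$ holds the current name padded with zeros, and $b$ holds the current color. At leaf $x$, the chain $T_i$ therefore rests with first bit
$$\sigma_i(x)=h(x)\oplus r(x)\oplus i\lambda(x).\tag{B.2}$$
The tour consists of a *descent* of at most $3L$ states, a rest of mean length $\tau$, and a *return* of at most $3L$ states. The descent is determined by the routes and colors on the path to $x$. The return is determined by the resting state.

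Stationary mass is proportional to the expected number of visits in a tour from a recurrent state (Levin and Peres, 2017, Section 1.5). Hence the resting states have mass at least $1-6/n$, and conditional on resting the leaf has law $\mu$. Since $\sigma_0(x)\ne\sigma_1(x)$ at every light leaf, the separation follows. ∎

The tour also gives an exact sampler for $\pi_j$. A *trial* draws a block, class and leaf as in the definition of $\mu$. It independently draws a uniform *slot* from $3L$ descent slots, $\tau$ resting slots and $3L$ return slots. It outputs the corresponding state of the tour. If the descent or return is too short to fill that slot, the trial is rejected. An accepted trial has law $\pi_j$.

Generate the human sample from the first $m$ accepted trials. Each trial is rejected with probability at most $6/n$. By Markov's inequality, $2m$ trials suffice except with probability $12/n$. From now on we use exactly $2m$ trials and fill any missing samples with the all-zero text. This changes probabilities by $O(1/n)$.

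### B.4 Informative collisions are not found

Call a leaf a *coincidence* if at least two trials of class $0$ choose it.

**Lemma 6 (Hidden coincidences).** *The probability that the learner queries a gate state whose leaf is a coincidence is $O(1/n)$.*

*Proof.* Since $2m\le2^{d_0}$, the probability that some block receives more than $n$ trials is at most $2^n/(n+1)!$. Assume that no block does.

Condition on the routings, $j$, $h$, $\sigma_j$, the learner's coins, and the slots and addresses of all trials. The human sample is then fixed. Because $r$ is uniform, $\sigma_j$ gives no information about the atoms or classes. The atoms and classes belonging to different blocks remain independent.

Consider one block. After averaging over its atoms, the conditional weight of a class assignment $(c_k)$ is proportional to
$$\Big(\prod_k\Pr(c_k)\Big)\,G^{-\#\{k:\,c_k=0\}}\,G^{-\#\{\text{nonzero classes used}\}},$$
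provided that trials of the same nonzero class have the same address. Otherwise the weight is zero.

Fix two trials with the same address. If both have class $0$, move both to the smallest unused nonzero class. Such a class exists because the block has at most $n$ trials. This map is injective, and it multiplies the weight by at least $G/n^4$. So the two trials both have class $0$ with conditional probability at most $n^4/G$. The block contains a coincidence with probability at most $n^6/(2G)$.

Under our conditioning, only branch rows and gate rows remain undetermined. Branching from a vertex of depth less than $d_0$ is fair. Any other branch row depends on the atoms of one block. The same holds for a gate row, since (B.2) expresses $r(x)$ through $\lambda(x)$ and the conditioned variables.

Answer each such query by revealing all atoms and classes in its block. At most $q$ blocks are revealed, and by independence each new block satisfies the bound above. The probability that any of them contains a coincidence is at most $qn^6/(2G)\le2/n$. ∎

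### B.5 Leaves cannot be traced to the root

Call a trial *concealed* if it has class $0$ and its slot is not a descent slot. Call every other trial *open*. We keep a record of *disclosed* routes alongside the learner's run. The record is used only in the analysis.

Initially, disclose all routes at levels $d\le d_1$. Also disclose the paths from the root to every atom and to the leaf of every open trial. At levels $d>d_1$, update the record by the following *probes*.

- When the learner queries a ready state of a load instruction, disclose the route with that start.
- When it queries a ready state of a travel instruction, disclose the route through that cell, or declare the cell empty if there is none.
- Whenever a start or end not yet used by a disclosed route reaches pressure $1/8$, disclose its route.

Probes of the third kind declare no cells empty. Each empty cell adds total pressure $1/R$, so there are at most $8q/R\le q$ such probes at each level. Undisclosed starts and ends always have pressure at most $1/8+1/R$. The number of disclosed routes at a level $d>d_1$ never exceeds
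$$n2^{d_0}+2m+2q\le2^{d_1}/2\le U/4.\tag{B.3}$$

Let $\mathcal C$ be the set of vertices joined to the root by disclosed routes at the end of the run.

**Lemma 7 (No new connections).** *Except with probability $O(n^7q(m+q)/N)$, every light leaf in $\mathcal C$ that is chosen by a concealed trial is a coincidence.*

*Proof.* Condition on $j$, $h$, $r$, the atoms, the learner's coins, and all classes and slots. Also condition on the addresses of the open trials and the leaf *names* of the concealed trials. A concealed trial has a uniform address, so its name is uniform whatever the routings are. The routings therefore remain independent and uniform.

The human sample and every answer to a query are now functions of the record. For branch and gate rows, this uses the disclosed paths to the atoms: they identify the heavy leaves, and branching is fair away from them. The history of the record is thus a decision tree on the routings. Before each probe, $\mathcal R_d$ is uniform among the routings that contain the disclosed routes and avoid the empty cells. By (B.3) and the pressure bound, Lemma 4 applies.

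Call a probe *forward* if it concerns a start or an early cell, and *backward* if it concerns an end or a late cell.

Fix a set $B$ of ends. There are $UR|B|$ routes from a given start into $B$, and $U|B|$ routes through a given early cell into $B$. Hence, given the history,
$$\Pr(\text{a forward probe discloses a new route ending in }B)\le 8|B|/2^d.\tag{B.4}$$

Similarly, fix a set $A$ of starts. A late-cell probe discloses a new route from $A$ with probability at most $8|A|/(UR)$. An end probe does so with probability at most $8|A|/U$. A level has at most $q$ late-cell probes and $8q/R$ end probes. So if $A$ is determined by the current history and always has size at most $a$, then
$$\mathbb E\,\#\{\text{new routes from }A\text{ disclosed by backward probes}\}\le72qa/2^w.\tag{B.5}$$

Say that a vertex is *seen* once its incoming route is disclosed. Initially *mark* the leaves of the concealed trials. Whenever a backward probe discloses a new route, mark its parent vertex. We bound two kinds of failure.

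A *backward failure* occurs when a backward probe discloses a new route whose parent is already seen. At each depth at least $d_1$, at most $2^{d_1}$ vertices are ever seen. Apply (B.5) with $a=2^{d_1+1}$ and sum over the levels. By (B.1), the probability of a backward failure is $O(n^7q(m+q)/N)$.

A *forward failure* occurs when a forward probe discloses a new route ending at a marked vertex. Let $M_d$ be the final number of marked vertices at depth $d$. Then $M_D\le2m$. For $d<D$, applying (B.5) to all starts at level $d+1$ gives $\mathbb EM_d\le72q2^{d+1}/2^w$. Each level has at most $2q$ forward probes. By (B.4), the probability of a forward failure is at most
$$\sum_{d>d_1}\frac{16q\,\mathbb EM_d}{2^d}=O\!\left(\frac{qm}{2^D}+\frac{nq^2}{2^w}\right)=O\!\left(\frac{n^6q(m+q)}{N}\right).$$

Suppose neither failure occurs. Let $x$ be the leaf of a concealed trial, and assume that $x$ is initially unseen but ends in $\mathcal C$. It was marked before it was seen, so its incoming route must have been disclosed by a backward probe. At that moment its parent was unseen, and the parent became marked. The same reasoning then applies to the parent. Continuing upward gives an unseen vertex at depth $d_1$, which is impossible.

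Thus any leaf of a concealed trial that lies in $\mathcal C$ was seen initially. If it is light, it must also be the leaf of an open trial, and that trial must have class $0$. It is therefore a coincidence. ∎

### B.6 Proof of Theorem 1

Lemma 5 gives contraction and separation. Call an outcome *good* if the learner queries no gate state at a coincidence and the conclusion of Lemma 7 holds. An outcome is good with probability $1-O(1/n)$.

Call a block *occupied* if some trial chooses it. On a good outcome, make the following three changes, leaving the routings, atoms, trial choices and learner's coins fixed.

1. Flip $j$.
2. Flip $h(v)$ at every vertex outside $\mathcal C$ that lies in an occupied block.
3. Flip $r(x)$ at every light leaf in $\mathcal C$ that is chosen by a concealed trial.

*The human sample is unchanged.* A trial with a descent slot uses only colors in $\mathcal C$. Any other trial depends on the bits only through $\sigma_j(x)$, where $x$ is its leaf. There are three cases in (B.2).

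- If $x$ is heavy, then $x\in\mathcal C$ and $\lambda(x)=0$, so no term changes.
- If $x$ is light and outside $\mathcal C$, the flips of $h(x)$ and $j$ cancel.
- If $x$ is light and in $\mathcal C$, the trial is concealed, and the flips of $r(x)$ and $j$ cancel.

*The queried rows are unchanged.* No row depends on $j$. A queried load row involves the colors only through $h(u)\oplus h(v)$ for a disclosed route. Its endpoints are either both in $\mathcal C$, or both outside $\mathcal C$ and in the same block. In each case the sum is preserved. A gate row involves $r(x)$, which was flipped only at coincidences, and no such gate state was queried. No other row involves $h$ or $r$.

By induction on the queries, the learner has the same run and the same output. The record and $\mathcal C$ are also the same, so the new outcome is good. Repeating the changes restores the original outcome. Since only independent fair bits were flipped, this is a probability-preserving involution of the good outcomes.

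The involution keeps the output and flips $j$. The probability of a good outcome with a correct guess is therefore at most $1/2$. This proves (a).

For (b), let $V$ be the set of resting states reached by tours of $T_j$ at light leaves of unoccupied blocks. The occupied blocks have $\mu$-mass at most $2m/2^{d_0}\le2/n$. Hence $P_H(V)=1-O(1/n)$ on every outcome.

At the leaves defining $V$, the involution changes neither $h$ nor $r$, so it flips $\sigma_j$. It thus replaces $V$ by a disjoint set while keeping the output text $Y$. It follows that $\Pr(Y\in V)\le1/2+O(1/n)$, and the same bound holds when the human sample is generated without truncating the trials. The learner's coins are independent of the trials, so $\mathbb E\,Q(V)=\Pr(Y\in V)$. Therefore
$$\mathbb E\,\mathrm{TV}(Q,P_H)\ge\mathbb E\,[P_H(V)-Q(V)]\ge\tfrac12-O(1/n).\qquad∎$$

To give every edit positive probability, replace $T_i$ by $(1-N^{-2})T_i+N^{-2}W$, where $W$ is simple random walk on the cube. The slack in the coupling of Lemma 5 preserves contraction. The new rows can be computed from the old ones. By Proposition 1, each stationary distribution moves by $O(n^3/N^2)$, so the law of $m\le N$ samples moves by $o(1/n)$. Both conclusions still hold.

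## C Technical Results for the Upper Bounds

### C.1 Proof of Lemma 1

Fix $x$ and let $u_0$ be the indicator of $x$. For $s=0,\dots,t-1$, obtain $a_s$ from $u_s$ by keeping its $K$ largest entries and setting the rest to zero, with a fixed rule for ties. Put
$$u_{s+1}(y)=\sum_zT(y,z)a_s(z),\qquad f_x=u_t+\sum_{s<t}(u_s-a_s).$$
Each step needs only the rows within one edit of the support of $a_s$. The total cost is at most $tK\Delta$ queries.

Stationarity gives $\mathbb E_\pi u_{s+1}=\mathbb E_\pi a_s$. The sum telescopes, so $\mathbb E_\pi f_x=\pi(x)$.

By induction, $0\le u_s(y)\le T^s(y,x)$. Every discarded entry is at most $\|u_s\|_1/K$. Proposition 1 gives $T^t(y,x)\le\pi(x)+1/N$. Thus
$$\|f_x\|_\infty\le\frac1K\sum_{s<t}\sum_yT^s(y,x)+\pi(x)+\frac1N.$$
Summing over $x$ yields $\sum_x\|f_x\|_\infty\le tN/K+2$.

Since $f_x\ge0$, the variance of $g(x)$ is at most $\pi(x)\|f_x\|_\infty/M$. By Cauchy–Schwarz,
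$$\mathbb E\|g-\pi\|_1\le\sum_x\sqrt{\frac{\pi(x)\|f_x\|_\infty}{M}}\le\sqrt{\frac{tN/K+2}{M}}.\qquad∎$$

### C.2 Proof of Lemma 2

For real vectors $a,a'$ on $\mathcal A$,
$$\sum_{z:\,a'(z)>0}a(z)\ge\sum_z\max\{a(z),0\}-\|a-a'\|_1.\tag{C.1}$$
Indeed, a loss occurs only where exactly one of $a(z),a'(z)$ is positive, and there $|a(z)|\le|a(z)-a'(z)|$.

Let $\eta=\epsilon/(8\ell)$, and define
$$W_{ij}=\{z:(g_iT_j)(z)>g_i(z)\},\qquad \theta_{ij}=(P_HT_j)(W_{ij})-P_H(W_{ij}).$$
Multiplying $g_i$ by a positive constant does not change $W_{ij}$. Apply (C.1) to $a=P_HT_j-P_H$ and $a'=cg_\star T_j-cg_\star$, which are at $\ell_1$-distance at most $2\eta$. Together with $P_HT_\star=P_H$, this gives
$$\theta_{i\star}=0\ \text{ for all }i,\qquad \theta_{\star j}\ge\mathrm{TV}(P_HT_j,P_H)-2\eta\ \text{ for all }j.$$

The number $\theta_{ij}$ is the mean of $T_j(H,W_{ij})-\mathbf 1\{H\in W_{ij}\}\in[-1,1]$ for $H\sim P_H$. By Hoeffding's inequality, $O(\eta^{-2}\log F)$ samples give estimates $\widehat\theta_{ij}$ that are all accurate to within $\eta$, with probability at least $9/10$. Each sample requires the values of the $g_i$ and the rows of the $T_j$ only within two edits of $H$. This costs $O(F\Delta^2B)$ queries.

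Choose $j$ to minimize $\max_i\widehat\theta_{ij}$. When all estimates are accurate,
$$\mathrm{TV}(P_HT_j,P_H)\le\widehat\theta_{\star j}+3\eta\le\max_i\widehat\theta_{i\star}+3\eta\le4\eta.\tag{C.2}$$
Proposition 1 then gives $\mathrm{TV}(\pi_j,P_H)\le8\ell\eta=\epsilon$. ∎

### C.3 Proof of Theorem 2

For (a), let $\eta=\epsilon/(8\ell)$ and take $M=\lceil100\eta^{-2}(tN/K+2)\rceil$ human samples. Define $g_i$ from these samples and $T_i$ by the formula of Lemma 1, computing values only when they are needed. By Markov's inequality, $\|g_\star-P_H\|_1\le\eta$ with probability at least $9/10$. Apply Lemma 2 with $B=tK\Delta$.

For (b), first suppose that exact samples from every $\pi_i$ are available. Let $\eta=\epsilon/4$ and $K=\lceil\sqrt N\rceil$. Build $g_i$ from $O(F^2\eta^{-2}t\sqrt N)$ samples of $\pi_i$. By Lemma 1, Markov's inequality and a union bound, $\|g_i-\pi_i\|_1\le\eta$ for all $i$ with probability at least $9/10$.

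Now define
$$W_{ij}=\{z:g_i(z)>g_j(z)\},\qquad \theta_{ij}=P_H(W_{ij})-\pi_j(W_{ij}).$$
Then $\theta_{i\star}=0$, and (C.1) gives $\theta_{\star j}\ge\mathrm{TV}(P_H,\pi_j)-2\eta$. Take $O(\epsilon^{-2}\log F)$ human samples and the same number of fresh samples from each $\pi_j$. These estimate all $\theta_{ij}$ to within $\eta$ with probability at least $9/10$. The calculation in (C.2) shows that the minimizer of $\max_i\widehat\theta_{ij}$ satisfies $\mathrm{TV}(P_H,\pi_j)\le4\eta=\epsilon$.

Finally, let $S$ be the total number of samples drawn from the $\pi_i$. Replace each by the endpoint of an independent run of length $\ell\lceil\log_2(10S)\rceil$. By Proposition 1, this adds at most $1/10$ to the failure probability. The runs and the evaluations of the $g_i$ together use $\sqrt N\cdot\mathrm{poly}(\Delta,\ell,F,1/\epsilon)$ queries. ∎

### C.4 Proof of Theorem 3

Let $\eta=\epsilon/(8\ell)$. For a candidate $T$ and a text $x$, run the chain from $y_0=x$ for $k$ steps, and compute
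$$\varrho=\prod_{s<k}\frac{T(y_{s+1},y_s)}{T(y_s,y_{s+1})}.$$
This uses $k+1$ queries, and every denominator is positive. When $T=T_\star$, detailed balance gives $P_H(x)=P_H(y_k)\varrho$, even if some states have zero mass.

Take the geometric mean of $J$ independent copies of $\varrho$, with $k=\ell\lceil\log_2(10J)\rceil$. For $T_\star$, the endpoints can be coupled to independent samples $Y_1,\dots,Y_J$ from $P_H$ so that all of them agree with probability at least $9/10$. On that event the geometric mean equals
$$P_H(x)\exp\Big(-\frac1J\sum_{i=1}^J\log P_H(Y_i)\Big).$$

The variable $-\log P_H(Y_1)$ is nonnegative, and it exceeds $\log N+u$ with probability at most $e^{-u}$. Its variance is therefore $O(\log^2N)$. Its mean is the entropy $\mathsf H$ of $P_H$, which does not depend on $x$. Take $J=O(\eta^{-2}\log^2N)$. By Chebyshev's inequality, with probability at least $4/5$ the geometric mean lies between $e^{\mathsf H-\eta/2}P_H(x)$ and $e^{\mathsf H+\eta/2}P_H(x)$.

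Define $g_i(x)$ as the median of $O(\log N)$ independent repetitions for $T_i$. Generate each value when it is first needed and then store it. By Hoeffding's inequality and a union bound, with probability at least $9/10$ the preceding bounds hold for $g_\star$ at all $N$ texts. In that case
$$\|e^{-\mathsf H}g_\star-P_H\|_1\le e^{\eta/2}-1\le\eta.$$
Each value costs $\mathrm{poly}(\log N,\ell,1/\epsilon)$ queries. Lemma 2 does not require knowledge of the factor $e^{-\mathsf H}$, so it completes the proof. ∎
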